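# A Short Proof of the Optimality Principle for the Target Hitting Time Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the optimality principle of Boda, Filar, Lin, and Spanjers for reaching a target discounted reward within finitely many stages. The sets of states and rewards are countable, and each state has finitely many actions. We write the least probability of missing the target as one nested expression of minima and averages, in which the target occurs only in the innermost indicator. This expression yields the optimality equation, shows that the optimal value is a left-continuous distribution function of the target, and supplies an optimal deterministic policy that is Markov in the state and the remaining target. No auxiliary lemma or dynamic programming theorem is used.**

***Index Terms*—Dynamic programming, expectimax, Markov decision processes, probability criterion, target hitting time.**

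## I. Introduction

An investor who hopes to retire within $n$ years may care only about the chance that a fund reaches a given level in time. Boda, Filar, Lin, and Spanjers [1] modeled this as a *Markov decision process* (MDP) with countably many states and rewards and finite action sets. Their main theorem [1, Theorem 1] has three parts: the least probability of missing the target satisfies an optimality equation, it is a distribution function of the target, and a deterministic Markov policy on an enlarged state space attains it. We reprove all three.

The problem belongs to the literature on threshold probabilities (e.g., see [2] and [3]). The proof in [1], whose technique is adapted from [3], rests on two lemmas. One collects properties of the dynamic programming operator, with a reference to [4] for the proof. The other decomposes an arbitrary policy into its first decision and a shifted policy. An induction then splices policies and establishes two opposite inequalities.

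The shortest alternative we know is to regard the enlarged model as a standard control problem. This is done for terminal thresholds in [5], and hitting probabilities are treated by dynamic programming in [6] and [7]. Along that route one quotes or reproves a verification theorem for the enlarged model. One must then show separately that its operator preserves distribution functions.

We instead work with the paths of the original process, where the target is merely a parameter. The probability of a miss is an iterated sum of a single indicator, and we replace each average over actions by a minimum. The indicator can be written in two ways. As a step function of the target, it gives the distribution function property. As a product over stages, it gives the Markov policy and the optimality equation.

The ingredients are classical. The nested expression is the *expectimax* formula, due to Michie [8] and written out for general environments by Hutter [9, Sec. 2.6]. Treating histories before states follows [4, Ch. 4], the remaining target appears in [2] and [3], and products of indicators are used in [6]. Our contribution is to obtain the whole theorem from the two forms of one indicator.

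Section II contains the model, the proof, and two consequences. Section III gives a small example.

## II. Background and Main Result

### A. Model Description

The *state space* $S$ and the *reward set* $W\subset\mathbb R$ are countable, each *action set* $A(i)$ is finite and nonempty, and $\beta\in(0,1]$ is the *discount factor*. In [1] the set $W$ is also bounded, which we do not need. Action $a$ in state $i$ produces the next state $j$ and the reward $r$ with probability $p^a_{ijr}$, where $\sum_{j,r}p^a_{ijr}=1$.

Write $i_t,a_t,r_t$ for the state, action, and reward at stage $t$. Given a target $x\in\mathbb R$, the *remaining targets* are

$$x_1=x,\qquad x_{t+1}=(x_t-r_t)/\beta . \tag{1}$$

The pair $e_t=(i_t,x_t)\in E:=S\times\mathbb R$ is the *hybrid state*, and $h_t=(e_1,a_1,\dots,a_{t-1},e_t)$ is the *history*.

*Definition 1:* A *policy* $\pi$ is a sequence of probability distributions $\pi_t(\cdot\mid h_t)$ on $A(i_t)$, each measurable in $h_t$. It is *deterministic Markov* if each $a_t$ is a measurable function of $e_t$, which may depend on $t$.

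Fix $e_1=(i,x)$. There are countably many *paths* $(a_1,i_2,r_1,\dots,a_n,i_{n+1},r_n)$, and the law $P_\pi$ assigns to each the probability

$$\prod_{t=1}^n\pi_t(a_t\mid h_t)\,p^{a_t}_{i_ti_{t+1}r_t}. \tag{2}$$

*Definition 2:* Let $W_k=\sum_{t=1}^k\beta^{t-1}r_t$. The *target hitting time* is $\tau(x)=\inf\{k\ge1: W_k\ge x\}$. For $n\ge1$, put

$$G_n^\pi(i,x)=P_\pi(\tau(x)>n),\qquad G_n^*(i,x)=\inf_\pi G_n^\pi(i,x),$$

where the infimum is over all policies. Let $I$ be the indicator function of $(0,\infty)$, and put $G_0^\pi(i,x)=G_0^*(i,x)=I(x)$.

For $u:E\to[0,1]$, define

$$Ku(i,x,a)=\sum_{j,r}p^a_{ijr}\,I(x-r)\,u\big(j,(x-r)/\beta\big),\qquad Tu(i,x)=\min_{a\in A(i)}Ku(i,x,a). \tag{3}$$

A *distribution function* means a function $x\mapsto P(X<x)$ for a real random variable $X$. Equivalently, it is nondecreasing and left continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

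### B. Finite Horizon Model

By (1), $x_k-r_k=(x-W_k)/\beta^{k-1}$. The indicator $\chi$ of the event $\{\tau(x)>n\}$ therefore has the two forms

$$\chi=I\Big(x-\max_{1\le k\le n}W_k\Big)=\prod_{k=1}^nI(x_k-r_k). \tag{4}$$

We abbreviate three operations on functions of the path:

- $\Sigma_t$ averages over $(i_{t+1},r_t)$ with weights $p^{a_t}_{i_ti_{t+1}r_t}$.
- $\mathrm{av}_t$ averages over $a_t\in A(i_t)$ with weights $\pi_t(a_t\mid h_t)$.
- $\mathrm{min}_t$ minimizes over $a_t\in A(i_t)$.

Each acts on everything to its right.

*Theorem 1:* In the model of Section II-A, the following hold.

i) $G_0^*(i,x)=I(x)$, and $G_n^*=TG_{n-1}^*$ for $n\ge1$.

ii) For every $n\ge0$ and $i\in S$, $G_n^*(i,\cdot)$ is a distribution function.

iii) For every $n\ge0$, some deterministic Markov policy $\pi$ satisfies $G_n^\pi=G_n^*$ on all of $E$.

Moreover, for $n\ge1$,

$$G_n^*(i,x)=\mathrm{min}_1\Sigma_1\cdots\mathrm{min}_n\Sigma_n\,\chi . \tag{5}$$

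*Proof:* The case $n=0$ holds by definition. For $n\ge1$, call the right side of (5) $V_n(e_1)$. Let $Q_n(e_1,a_1)$ be the same expression without its leading $\mathrm{min}_1$.

*Step 1) Distribution functions.* The target enters these expressions only through $\chi$. By the first form in (4), on each path $\chi$ is the distribution function of a constant. Finite minima of distribution functions are distribution functions, and so are countable averages, by dominated convergence. Hence $Q_n(i,\cdot,a)$ and $V_n(i,\cdot)$ are distribution functions.

*Step 2) Lower bound.* By (2), every policy satisfies

$$G_n^\pi(e_1)=\mathrm{av}_1\Sigma_1\cdots\mathrm{av}_n\Sigma_n\,\chi\ \ge\ \mathrm{min}_1\Sigma_1\cdots\mathrm{min}_n\Sigma_n\,\chi=V_n(e_1), \tag{6}$$

because an average is at least the minimum and all three operations preserve order.

*Step 3) Attainment.* Use the second form in (4). The factor $c_t=\prod_{k<t}I(x_k-r_k)$ is nonnegative and is fixed before stage $t$, so it can be taken outside the operations of stages $t,\dots,n$. The other factors form the indicator (4) of the $(n-t+1)$-stage problem started at $e_t$. Thus the expression to the right of $\mathrm{min}_t$ in (5) equals

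$$c_t\,Q_{n-t+1}(e_t,a_t). \tag{7}$$

Order each $A(i)$, and let $f_m(e)$ be the first action minimizing $Q_m(e,\cdot)$. This rule is measurable: for each $i$ it is determined by finitely many comparisons between functions of $x$ that are monotone by Step 1.

Let $\pi$ choose $a_t=f_{n-t+1}(e_t)$ for $t\le n$ and use $f_1$ afterwards. By (7), this action attains $\mathrm{min}_t$. We may therefore replace $\mathrm{min}_1,\dots,\mathrm{min}_n$, in that order, by $\mathrm{av}_1,\dots,\mathrm{av}_n$ without changing the value. So (6) is an equality for this $\pi$ and every $e_1$. This proves (5) and iii), and Step 1 now gives ii).

*Step 4) Optimality equation.* For $n\ge2$, (7) with $t=2$ and (5) give

$$Q_n(e_1,a_1)=\Sigma_1\big[I(x-r_1)\,G_{n-1}^*(e_2)\big]=KG_{n-1}^*(e_1,a_1). \tag{8}$$

This also holds for $n=1$, since then $G_0^*(e_2)=I(x-r_1)=\chi$. Minimizing over $a_1$ proves i). □

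*Remark:* In [1], $G_0^*$ is defined as the indicator of $(0,\infty)$ but is printed in Theorem 1 as that of $[0,\infty)$. We follow the definition. The equations for $n\ge1$ are the same under either reading, because $Ku$ depends only on the values of $u$ at positive targets.

### C. Two Consequences

The proof above is complete. The same formula also recovers two further facts. The first is a pathwise form of the characterization of optimal policies in [1, Theorem 2].

*Corollary 1:* Let $n\ge1$. A policy satisfies $G_n^\pi(i,x)=G_n^*(i,x)$ if and only if, $P_\pi$-almost surely, $a_t$ minimizes $KG_{n-t}^*(e_t,\cdot)$ for every $t\le\min\{n,\tau(x)\}$.

*Proof:* Change $\mathrm{min}_t$ to $\mathrm{av}_t$ in (5) for $t=1,\dots,n$ in turn. By (7) and (8), the $t$th change adds

$$\mathbb E_\pi\Big[c_t\big(KG_{n-t}^*(e_t,a_t)-TG_{n-t}^*(e_t)\big)\Big].$$

These terms sum to $G_n^\pi(i,x)-G_n^*(i,x)$. Their integrands are nonnegative, and $c_t$ is the indicator of $\{\tau(x)\ge t\}$. The claim follows. □

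The second is the step function structure behind the algorithm of [1, Sec. II-C].

*Corollary 2:* Let $W$ be finite and $n\ge1$. Let $D_n$ be the finite set of all sums $\sum_{t=1}^k\beta^{t-1}r_t$ with $1\le k\le n$ and $r_t\in W$. Then $G_n^*(i,\cdot)$ is a step function whose jumps lie in $D_n$.

*Proof:* If $x<x'$ and $[x,x')$ contains no point of $D_n$, the two targets give the same $\chi$ on every path. Now apply (5). □

## III. Example

Take one state, which we omit from the notation, and let $\beta=1$. A safe option pays $1$, and a risky option pays $0$ or $3$ with equal probability. Then $G_1^*(x)$ is $0$ for $x\le1$, $1/2$ for $1<x\le3$, and $1$ for $x>3$. For two stages, (8) gives the following values.

| | $x\le1$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $(4,6]$ | $x>6$ |
|---|---|---|---|---|---|---|
| Safe first | 0 | 0 | 1/2 | 1/2 | 1 | 1 |
| Risky first | 0 | 1/4 | 1/4 | 1/2 | 3/4 | 1 |
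| $G_2^*(x)$ | 0 | 0 | 1/4 | 1/2 | 3/4 | 1 |

The best first action depends on the target. The random variable in Theorem 1 ii) is uniform on $\{2,3,4,6\}$. Its mean is $15/4$, whereas no policy earns more than $3$ in expectation. So it need not be the reward of any policy, and this is why part ii) requires an argument.

## IV. Conclusion

The proof uses an elementary closure property of distribution functions, the inequality between an average and a minimum, and the extraction of a nonnegative factor. It needs no shifted policies, conditional expectations, absorbing state, or verification theorem, and no regularity lemma for $T$. Formula (5) is still backward induction, written out in full. The saving comes from keeping the target in the innermost indicator and introducing the dynamic programming operator only in the last step.
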